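\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{defn}[lemma]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\ev}{\mathbf e}

\title{Virtual Bridges: Redundant Interconnections that Localize Line Failures in the DC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When balancing areas are joined in a tree by single lines, the unified controller confines every non-critical line failure to the areas it touches. Each of those lines is a single point of failure. We ask what can replace it, and at what cost, at the equilibrium of the DC model. For 2-edge-connected areas, we characterize the passive networks that keep the guarantee for all costs and limits, and call them \emph{virtual bridges}. The known complete bipartite isolator with two or more buses per side is not one, but any two isolators in series are. The least number of lines in a virtual bridge with $k$ bus-disjoint paths and susceptances within a factor $R$ is $\Theta(k+k\log k/\log(2R))$, compared with $k^2$ for the bipartite isolator. Every such virtual bridge forces a $K_{3,k}$ minor, so a planar grid permits $k=2$ and no more. For planar areas with $k\ge3$ terminals each on their outer faces, the least number of line crossings is $\Theta(k)$. If the connecting lines have no flow limits, a localizing connection of these terminals with $k$ disjoint paths and no crossings exists exactly when, in both areas, the terminals can be ordered so that each separates the earlier ones from the later ones.
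\end{abstract}

\section{Introduction}\label{sec:intro}
Redundant transmission paths keep a grid connected after an outage, but they also carry the effects of the outage into neighboring areas. Liang, Guo, Zocca, Low and Wierman~\cite{source} resolve this conflict by giving up the redundancy. They switch off tie-lines until the balancing areas are joined only by bridges, and run the \emph{unified controller} (UC) of~\cite{zhao,mallada} on the resulting network. Whenever UC can meet its constraints after a failure, the areas not touched by the failure return exactly to their previous operating points~\cite[Prop.~5]{source}.

This guarantee involves two kinds of separation. The flow displaced by the failure must not enter a neighboring area. In addition, since UC manages congestion, the neighbor must not be called on to relieve a line that the failure has overloaded. A bridge provides both. It is natural to ask which other connections do, and how many independent paths they can contain.

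\textbf{Contributions of this paper:} \emph{We characterize the passive networks that can replace a bridge under UC, and determine up to constant factors how many lines and how many crossings they need in order to contain $k$ bus-disjoint paths.} We call $k$ the width of the connection. All results concern equilibria of the DC model, with the areas arranged in a tree.

Sections~\ref{sec:model} and~\ref{sec:vb} introduce the model and two classes of connections. \emph{Isolators} provide the first kind of separation, and \emph{virtual bridges} provide both. After a summary in Section~\ref{sec:summary}, we prove in Section~\ref{sec:local} that virtual bridges keep the guarantee for every non-critical set of line failures. Between 2-edge-connected areas, no other passive connection does so for all costs and limits. Isolators play the same role when the connecting lines have no flow limits.

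In Section~\ref{sec:size} we show that width $k$ costs $\Theta(k+k\log k/\log(2R))$ lines if the susceptances may differ by a factor $R$. Thus identical lines give $\Theta(k\log k)$, and $O(k)$ lines suffice exactly when $R\ge k^{\Omega(1)}$. Section~\ref{sec:planar} treats geometry, which matters because transmission grids are nearly planar. A virtual bridge of width $k$ needs at least $(k-2)/2$ crossings. For planar areas with terminals on their outer faces, $O(k)$ crossings suffice, and we determine exactly when an isolator needs none. In particular, planar grids can contain isolators of any width, although the width is at most two if either area is 2-connected. Section~\ref{sec:cases} gives two small examples.

Localization by bridges and cut buses is studied in~\cite{part1}, and the choice of lines to switch off in~\cite{spectral,lan}. The closest earlier work is by Kaiser, Latora and Witthaut~\cite{klw}; see also~\cite{kw}. They show that, with fixed injections, a failure does not spread across tie-lines whose weighted adjacency matrix has rank one. Such tie-lines form a complete bipartite graph, so width $k$ takes at least $k^2$ lines. Our notion of isolator is their condition applied after Kron reduction. Liang, Zocca, Low and Wierman~\cite{interface} analyze interfaces with two buses per side and leave larger ones open. These works do not consider redispatch by UC, and we know of no earlier subquadratic construction, superlinear lower bound, or planar classification. We credit the techniques we borrow where they are used.

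\section{A Multi-area Model with Tie Networks}\label{sec:model}
In this section we extend the model of~\cite{source} by allowing a passive network in place of each bridge.

\subsection{Tie Networks}
All lines have positive susceptances. A line $(i,j)$ carries the flow $B_{ij}(\theta_i-\theta_j)$, where $\theta$ is the vector of phase angles.

\begin{defn}
A \textbf{\emph{tie network}} $H$ is a network with two disjoint nonempty sets of \textbf{\emph{terminals}} $S$ and $T$. Its other buses are \textbf{\emph{transit buses}}. A \textbf{\emph{corridor}} is a path from $S$ to $T$ whose inner buses are transit buses. We require that no line has both ends in $S$ or both in $T$, that every terminal is an end of a corridor, and that every component of $H$ contains a terminal.
\end{defn}

The \emph{width} of $H$ is the largest number of pairwise bus-disjoint corridors. By Menger's theorem, it is the least number of buses whose loss separates $S$ from $T$. The \emph{spread} of $H$ is the ratio of its largest susceptance to its smallest.

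A \emph{grid} consists of disjoint connected networks, called \emph{areas}, which are placed at the nodes of a tree. For each edge $\A\A'$ of the tree there is a tie network with $S\subseteq\A$, $T\subseteq\A'$ and its own transit buses. Transit buses have no injection. If every tie network is a single line, the areas are joined by bridges as in~\cite{source}.

\subsection{Unified Controller}
Suppose a set of lines fails. A failed line $(s,t)$ with pre-contingency flow $f^{\rm pre}_{st}$ contributes $f^{\rm pre}_{st}(\ev_s-\ev_t)$ to the disturbance $r$, where $\ev_s$ denotes a unit vector. Let $C$ and $B$ be the incidence and susceptance matrices of the surviving network. As in~\cite{source}, the equilibrium deviations of the angles, injections and flows under UC solve
\begin{subequations}\label{eq:uc}
\begin{align}
\min_{\theta,d,f}\quad&\textstyle\sum_j c_j(d_j)\\
\text{s.t.}\quad& r+d=Cf,\quad f=BC^\top\theta,\label{eq:flow}\\
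&ECf=\kappa Er,\label{eq:ace}\\
&\underline f\le f\le\overline f,\quad \underline d\le d\le\overline d.\label{eq:lim}
\end{align}
\end{subequations}
Each $c_j$ is strictly convex with minimum at $0$. The intervals in \eqref{eq:lim} contain $0$ and may be unbounded, except that $\underline d_j=\overline d_j=0$ at transit buses.

The rows of $E$ are the indicator vectors of the areas. For this purpose, each transit bus is counted in an arbitrary one of the two areas that its tie network joins. The choice $\kappa=0$ gives the area control error constraint of~\cite{source}. We also allow $\kappa=1$, which keeps the scheduled exports after the loss of a tie-line, as redundant paths may permit. Our results hold for both choices.

A failure is \emph{non-critical} if \eqref{eq:uc} is feasible. The optimal $d^*$ and $f^*$ then exist and are unique.

\begin{defn}
An area is \textbf{\emph{associated}} with a failure if a failed line lies in the area or in a tie network attached to it. An area is \textbf{\emph{undisturbed}} if $d^*_j=0$ at all its buses and $f^*_e=0$ on all its lines.
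\end{defn}

\section{Isolators and Virtual Bridges}\label{sec:vb}

\subsection{The Transfer Matrix}
Let $L$ be the weighted Laplacian of a tie network $H$. Let $Q$ be its principal block on the transit buses, and let $-X$, $-Y$ and $-D$ be its transit-by-$S$, transit-by-$T$ and $S$-by-$T$ blocks. An angle vector on $H$ is \emph{harmonic} if $L\theta$ vanishes at the transit buses. The matrix $Q$ is positive definite, so any terminal angles have a unique harmonic extension.

Eliminating the transit buses gives the Laplacian of an equivalent network on $S\cup T$, the Kron reduction~\cite{kron}. Its susceptances between $S$ and $T$ form the \emph{transfer matrix}
\begin{equation}\label{eq:W}
W=D+X^\top Q^{-1}Y .
\end{equation}
Write $Q=\Delta-K$, with $\Delta$ the diagonal part. Then
\begin{equation}\label{eq:walk}
Q^{-1}=\textstyle\sum_{n\ge0}(\Delta^{-1}K)^n\Delta^{-1}.
\end{equation}
Hence $W\ge0$, and $W_{ab}>0$ exactly when a corridor joins $a$ to $b$. In particular, $W$ has no zero row or column.

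For harmonic $\theta$, the net transfer from $S$ to $T$ equals $\sum_{a,b}W_{ab}(\theta_a-\theta_b)$. If $\theta_T=0$, the flows delivered to the individual terminals in $T$ are the entries of $W^\top\theta_S$.

\begin{defn}
An \textbf{\emph{$S$-mode}} is a harmonic vector $u$ with $u_T=0$ and $W^\top u_S=0$. A \textbf{\emph{$T$-mode}} is a harmonic vector $v$ with $v_S=0$ and $Wv_T=0$. A tie network is an \textbf{\emph{isolator}} if $\rank W=1$. It is a \textbf{\emph{virtual bridge}} if, in addition, no line carries flow both in some $S$-mode and in some $T$-mode.
\end{defn}

An $S$-mode is thus a flow pattern that cannot be observed from $T$. The $S$-modes form a space of dimension $|S|-\rank W$. For an isolator we write $W=xy^\top$ with $x,y$ strictly positive. The conditions on the modes then read $x^\top u_S=0$ and $y^\top v_T=0$.

\begin{lemma}\label{lem:split}
On an isolator, every harmonic $\theta$ with zero net transfer has the form $c\one+u+v$, where $u$ is an $S$-mode and $v$ is a $T$-mode.
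\end{lemma}
\begin{proof}
Put $c=x^\top\theta_S/x^\top\one$ and $c'=y^\top\theta_T/y^\top\one$. The net transfer is $(x^\top\one)(y^\top\one)(c-c')$, so $c=c'$. Take for $u$ and $v$ the harmonic extensions of $(\theta_S-c\one,0)$ and $(0,\theta_T-c\one)$.
\end{proof}

\subsection{From Isolators to Virtual Bridges}
A single line has no nonzero modes and is a virtual bridge. Wider ones can be obtained by composition.

\begin{lemma}\label{lem:series}
Let $H_1$ and $H_2$ be isolators with terminal sets $(S,M)$ and $(M,T)$ that share only the buses in $M$. Their union, with $M$ regarded as transit buses, is a virtual bridge. If $|M|=k$ and both have width $k$, so does the union.
\end{lemma}
\begin{proof}
An $S$-mode of $H_1$, extended by zero, is an $S$-mode of the union. These extensions form a space of dimension $|S|-1$. As $W\ne0$, it follows that $\rank W=1$ and that there are no other $S$-modes. So $S$-modes carry flow only in $H_1$, and by symmetry $T$-modes carry flow only in $H_2$. For the last claim, concatenate corridors.
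\end{proof}

\begin{lemma}\label{lem:far}
In a virtual bridge with $|T|\ge2$, no line incident to $T$ carries flow in an $S$-mode.
\end{lemma}
\begin{proof}
Suppose a line at $b\in T$ carries flow in the $S$-mode $u$. The flows of $u$ balance at every bus outside $S$. Thus $b$ has a neighbor with a larger angle, and so does every bus outside $S$ that has a neighbor with a smaller angle. This gives a path from $b$ to $S$ along which $u$ strictly increases. No $T$-mode carries flow on this path, so every $T$-mode vanishes at $b$. But $y>0$ and $|T|\ge2$, so $y^\top v_T=0$ has a solution with $v_b\ne0$, a contradiction.
\end{proof}

If also $|S|\ge2$, then each $a\in S$ has an $S$-mode with $u_a\neq0$, so no line can join $a$ directly to $T$. Hence the isolators of~\cite{klw} with at least two buses per side are not virtual bridges.

\section{Replacing a Bridge: Summary}\label{sec:summary}
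Table~\ref{tab:summary} collects our results. The size bounds and the crossing bounds are attained by different constructions, and the latter place no restriction on the spread. Width measures connectivity only. Whether a given failure is non-critical also depends on ratings and reserves.

\begin{table}[t]
\def\arraystretch{1.3}
\centering
\caption{Tie networks of width $k\ge3$. The last two rows assume planar areas with $k$ terminals each on their outer faces.}\label{tab:summary}
\begin{tabular}{|p{2.2cm}|p{2.3cm}|p{2.8cm}|}
\hline
& Virtual bridges & Isolators\\
\hline
Localize non-critical failures & for all limits & if their lines have no limits\\
\hline
Fewest lines at spread $\le R$ & \multicolumn{2}{c|}{$\Theta(k+k\log k/\log(2R))$}\\
\hline
Fewest crossings & $\Theta(k)$ & $O(k)$\\
\hline
Planar grid possible & never & iff both terminal sets are chains (Def.~\ref{def:chain})\\
\hline
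\end{tabular}
\end{table}

\section{Localizing Failures across Virtual Bridges}\label{sec:local}
We now show that the two definitions capture localization under UC. Sufficiency follows the plan of~\cite[Prop.~5]{source}: we cancel the response of one area and check that the result is feasible. The new point is that the flows in the adjacent tie networks change when we do so.

\begin{thm}\label{thm:local}
Suppose each tie network of a grid is either a virtual bridge or an isolator whose lines have no flow limits. Then after any non-critical failure, every non-associated area is undisturbed.
\end{thm}
\begin{proof}
Let $\A$ be a non-associated area, and let $H$ be a tie network attached to it, labeled so that $S\subseteq\A$. No line of $H$ has failed, so $\theta^*$ is harmonic on $H$. Deleting the lines and transit buses of $H$ splits the intact grid in two. Let $F_H$ be the part containing $T$.

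Sum \eqref{eq:ace} over the areas in $F_H$. The transit buses of $H$ contribute nothing, and every failed line has both or neither of its ends in $F_H$. Therefore
\[
\textstyle\sum_{j\in F_H}(Cf^*)_j=\kappa\sum_{j\in F_H}r_j=0 .
\]
The net transfer through $H$ is thus zero, and Lemma~\ref{lem:split} gives $\theta^*=c_H\one+u_H+v_H$ on $H$.

Set $\tilde\theta=0$ on $\A$. For each $H$ attached to $\A$, set $\tilde\theta=v_H$ on $H$ and $\tilde\theta=\theta^*-c_H\one$ on $F_H$. These definitions cover the grid and agree at the terminals. Put $\tilde f=BC^\top\tilde\theta$ and $\tilde d=C\tilde f-r$. Since $u_H$ delivers no flow to any terminal in $T$, we have $\tilde d=d^*$ outside $\A$. Since $v_H$ delivers no flow to any terminal in $S$ and $r=0$ on $\A$, we have $\tilde d=0$ on $\A$. So the control limits hold. In \eqref{eq:ace}, the row of $\A$ reads $0=0$ and the other rows are unchanged.

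The flows $\tilde f$ vanish in $\A$ and equal $f^*$ in each $F_H$. If $H$ is a virtual bridge, each of its lines carries flow in at most one of $u_H$ and $v_H$, so $\tilde f_e\in\{0,f_e^*\}$. Otherwise $H$ has no limits. Hence the new point is feasible. Its cost would be strictly smaller unless $d^*=0$ on $\A$. Therefore $d^*=\tilde d$, and $f^*=\tilde f$ because injections determine flows.
\end{proof}

The converse already holds for two areas and a single failure.

\begin{thm}\label{thm:converse}
Let $H$ join a 2-edge-connected area $\A$ to an area $\A'$. Take $c_j(d_j)=d_j^2$ and no control limits at the buses of the areas. In each of the following cases, some line of $\A$ with unit pre-contingency flow has a non-critical failure that disturbs $\A'$:
\begin{itemize}
\item[(a)] $H$ is not an isolator, and there are no line limits;
\item[(b)] $H$ is an isolator but not a virtual bridge, and the only line limit is a suitably chosen one in $H$.
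\end{itemize}
\end{thm}
\begin{proof}
For a zero-sum injection $p$ supported on $\A$, let $\theta[p]$ be the resulting angles in the intact grid, with the reference bus in $\A'$. A line $e=(s,t)$ of $\A$ is not a bridge, so it carries a flow $\tau<1$ under $\theta[\ev_s-\ev_t]$. The response to its failure with $d=0$ is $\theta[\ev_s-\ev_t]/(1-\tau)$. As $\A$ is connected, these responses span all the $\theta[p]$, a space of dimension $|\A|-1$.

The $\theta[p]$ that vanish on $\A'$ are exactly the angle vectors that vanish on $\A'$ and restrict to an $S$-mode on $H$. They form a space of dimension $|\A|-\rank W$. In case (a), some response is therefore not constant on $\A'$. Since $d^*=0$ is optimal, this proves (a).

In case (b), the two spaces coincide, so the restrictions of the responses to $H$ span the $S$-modes. Let $g$ be a line that carries flow in an $S$-mode and in a $T$-mode $v$. Choose $e$ whose failure puts a flow $f_0\neq0$ on $g$ when $d=0$.

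Let $\mathcal D$ be the space of injections that vanish at transit buses and sum to zero in each area. As $Er=0$, constraint \eqref{eq:ace} says that $d\in\mathcal D$. After the failure, $f_g=f_0+\gamma^\top d$ for some $\gamma\in\mathcal D$. Extend $v$ by zero to the whole grid. It carries no flow on $e$, and its injection vector $d'$ lies in $\mathcal D$ and is supported on $\A'$. Thus $\gamma^\top d'\ne0$, and $\gamma$ does not vanish on $\A'$. Under the limit $|f_g|\le|f_0|/2$, the optimum is $d^*=-f_0\gamma/(2\|\gamma\|^2)$, which disturbs $\A'$.
\end{proof}

\section{Minimizing the Number of Lines}\label{sec:size}
With $k$ terminals per side, $\rank W=1$ amounts to $(k-1)^2$ equations. Far fewer lines than this are needed, and the number is governed by the spread.

\begin{thm}\label{thm:size}
Let $k\ge2$ and $R\ge1$.
\begin{itemize}
\item[(a)] An isolator of width $k$ and spread at most $R$ has at least $k\ln k/(\ln R+3/\mathrm e)$ lines.
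\item[(b)] There is a virtual bridge of width $k$ with $k$ terminals per side, spread at most $R$, degrees at most $6$, and at most $28k\lceil \ell/h\rceil$ lines. Here $\ell=\lceil\log_2k\rceil$ and $h=\max\{1,\lfloor\log_{18}R\rfloor\}$.
\end{itemize}
Since width $k$ requires $k$ lines, the minimum for both classes is $\Theta(k+k\log k/\log(2R))$, with absolute constants.
\end{thm}

\subsection{The Lower Bound}
A short corridor makes one entry of $W$ large. Rank one then forces the sum of all entries to be larger than a few lines can provide.

\begin{proof}[Proof of Theorem~\ref{thm:size}(a)]
Scale the susceptances into $[1,R]$, and let $m$ be the number of lines. Take disjoint corridors from $a_i$ to $b_i$ for $i=1,\dots,k$. Let $V$ be the set of their inner buses, so that $|V|+k\le m$. In \eqref{eq:W} and \eqref{eq:walk}, keep only the term of $W_{a_ib_i}$ that follows the $i$th corridor. Using $\Delta_{jj}\le R\deg j$, $\ln z\le z/\mathrm e$ and $\sum_j\deg j=2m$, we get
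\[
\prod_iW_{a_ib_i}\ge\prod_{j\in V}\frac1{R\deg j}\ge R^{-|V|}\exp(-2m/\mathrm e).
\]
Next, $\one^\top W\one$ is the net transfer when $\theta_S=\one$ and $\theta_T=0$. All angles then lie in $[0,1]$, so this transfer is at most $mR$. By the arithmetic--geometric mean inequality,
\[
\prod_iW_{a_ib_i}=\prod_ix_{a_i}y_{b_i}\le\Big(\frac{\one^\top W\one}{k^2}\Big)^k\le\Big(\frac{mR}{k^2}\Big)^k .
\]
Comparing logarithms gives
\begin{align*}
k\ln k&\le(|V|+k)\ln R+k\ln(m/k)+2m/\mathrm e\\
&\le m(\ln R+3/\mathrm e).\qedhere
\end{align*}
\end{proof}

\subsection{A Matching Construction}
We first build an isolator of linear size and polynomial spread. It starts from parallel tie-lines and cancels their loop flows one scale at a time.

\begin{lemma}\label{lem:tree}
For each $h\ge1$ there is an isolator of width $2^h$, with both terminal sets labeled by $\{0,1\}^h$, that has at most $7\cdot2^h$ lines and susceptances in $[18^{-h},1]$. Its terminals have degree $3$ and its transit buses have degree at most $4$. It satisfies $W^\top\phi=0$ whenever $\one^\top\phi=0$, and every translation of the labels modulo $2$ extends to an automorphism.
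\end{lemma}
\begin{proof}
Take buses $a_w$ and $b_w$ for all binary words $w$ of length at most $h$, and call $h-|w|$ the height of $w$. The buses of height $0$ are the terminals. For nonempty $w$, let $w'$ be $w$ with its last bit changed. There are three kinds of lines:
\begin{itemize}
\item tree lines $a_wa_{w0}$, $a_wa_{w1}$, $b_wb_{w0}$, $b_wb_{w1}$ of susceptance $1$;
\item direct lines $a_wb_w$ at height $0$, of susceptance $\beta=18^{-h}$;
\item cross lines $a_wb_{w'}$ at each height $j<h$, of susceptance $2^{j-1}g_j$, with $g_j$ to be chosen.
\end{itemize}
This makes $7\cdot2^h-6$ lines. The claims on width, degrees and symmetry are immediate.

Fix siblings $w,w'$ of height $j$. Let $\phi$ equal $1$ on the leaves below $w$, $-1$ on the leaves below $w'$, and $0$ elsewhere. These Haar vectors span $\one^\perp$. Consider the \emph{even} terminal angles $(\phi,\phi)$ and the \emph{odd} terminal angles $(\phi,-\phi)$. By symmetry, their harmonic extensions vanish outside the subtrees of $w$ and $w'$. They are constant on each level of each subtree and change sign between the two subtrees. The angles on the $b$-tree equal those on the $a$-tree in the even case and are opposite in the odd case.

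Merge each level of the subtree of $a_w$ into one node, and divide all susceptances by $2^j$. This gives a path with nodes $0,\dots,j+1$ and susceptance $2^{-i}$ between nodes $i$ and $i+1$. Node $0$ has angle $1$ and node $j+1$ has angle $0$. A direct or cross line between equal angles carries no flow. One between opposite angles acts as a shunt to angle $0$, with twice its susceptance. So the even case has a single shunt $g_j$ at node $j$. The odd case has a shunt $2\beta$ at node $0$ and shunts $g_i$ at the nodes $i<j$.

Let $\lambda_+$ and $\lambda_-$ be the injections at node $0$ in the even and odd cases. The injections at $T$ are then $\lambda_+\phi$ and $-\lambda_-\phi$. Averaging the two cases shows that $W^\top\phi=0$ if $\lambda_+=\lambda_-$.

Without shunts the injection would be $\lambda_0=1/(2^{j+1}-1)$. The injection equals the minimum Dirichlet energy, and the shunt-free angles lie in $[0,1]$. Hence shunts raise it by at most their sum, and
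\[
2\beta\le\lambda_--\lambda_0\le\sigma_j:=2\beta+\textstyle\sum_{i<j}g_i .
\]
Also $1/\lambda_+=2^j-1+2^j/(1+2^jg_j)$. For $0\le g_j\le2^{-j}$ this gives $1/\lambda_0-1/\lambda_+\ge4^jg_j/2$. Since $\lambda_0\lambda_+\ge4^{-j-1}$, in this range
\[
g_j/8\le\lambda_+-\lambda_0\le g_j .
\]

We choose $g_0,\dots,g_{h-1}$ in order. Suppose $\sigma_j\le2\beta\,9^j$, which holds for $j=0$. Then $8\sigma_j\le2^{-j}$ because $j<h$. As $\lambda_-$ does not depend on $g_j$, the intermediate value theorem gives $g_j\in[2\beta,8\sigma_j]$ with $\lambda_+=\lambda_-$. Then $\sigma_{j+1}\le9\sigma_j$, so the induction continues. Finally, each cross susceptance $2^{j-1}g_j$ lies in $[\beta,1/2]$.
\end{proof}

We combine these isolators in a butterfly pattern, as in finite-time averaging on the hypercube; see, e.g.,~\cite{gossip}.

\begin{proof}[Proof of Theorem~\ref{thm:size}(b)]
Divide the $\ell$ coordinates of $\{0,1\}^\ell$ into $n=\lceil\ell/h\rceil$ groups of size at most $h$. Take layers of buses $0,\dots,n$, each labeled by $\{0,1\}^\ell$. Stage $i$ joins layers $i-1$ and $i$. It consists of one isolator from Lemma~\ref{lem:tree} on the coordinates of group $i$ for each setting of the other coordinates. For a group of size one we use $K_{2,2}$ with unit susceptances instead, which has the same kernel and symmetry. The resulting tie network between layers $0$ and $n$ has spread at most $R$ and at most $14kn$ lines. It has a corridor for each label, and these are disjoint.

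Let $\chi(w)=(-1)^{\sum_{s\in J}w_s}$ for a nonempty set $J$ of coordinates, and choose a group $i$ that meets $J$. On the first $i$ stages, take the harmonic vector that equals $\chi$ on layer $0$ and zero on layer $i$. Translating the labels by $\tau$ multiplies these data by $\chi(\tau)$, and by uniqueness it does the same to the solution. So the angles on layer $i-1$ are a multiple of $\chi$. They sum to zero on each isolator of stage $i$, and thus no flow is delivered to any bus of layer $i$. Extending by zero shows that $W^\top\chi=0$. The vectors $\chi$ span $\one^\perp$, so the network is an isolator.

Keep $k$ labels as terminals on both sides, and make the other terminals transit buses. Eliminating a terminal from the Kron reduction removes its row or column of $W$ and adds multiples of it to the others, so the rank stays one. Two copies in series complete the proof by Lemma~\ref{lem:series}.
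\end{proof}

\section{Avoiding Line Crossings}\label{sec:planar}
In this section the grid consists of two areas $\A\supseteq S$ and $\A'\supseteq T$ and one tie network. We call the areas \emph{exposed} if each has a drawing without crossings in which its terminals lie on the outer face. In a drawing of the grid, any two lines may cross, and each crossing is counted.

\begin{thm}\label{thm:cross}
Let $k\ge2$.
\begin{itemize}
\item[(a)] If the tie network is a virtual bridge of width $k$, then the grid has a $K_{3,k}$ minor, and every drawing of it has at least $(k-2)/2$ crossings.
\item[(b)] Any exposed areas with $k$ terminals each can be joined by a virtual bridge of width $k$ with $O(k)$ lines and $O(k)$ crossings. For $k=2$ no crossing is needed.
\end{itemize}
\end{thm}

For isolators the answer depends on the areas.

\begin{defn}\label{def:chain}
The terminals of an area form a \textbf{\emph{chain}} if they can be numbered $a_1,\dots,a_k$ so that, for $i<j<l$, every path in the area from $a_i$ to $a_l$ passes through $a_j$.
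\end{defn}

\begin{thm}\label{thm:planar}
Let exposed areas have $k\ge3$ terminals each. They can be joined by an isolator of width $k$ so that the grid is planar if and only if both terminal sets are chains. In that case $8k^2$ lines suffice. Moreover, in any planar grid, an isolator attached to a 2-connected area has width at most two.
\end{thm}

Both alternatives occur among the bridge-blocks of~\cite{source}. For example, a string of cycles joined at cut buses is 2-edge-connected, and its cut buses form a chain.

\subsection{Obstructions}
We build minors from the sets on which a mode is positive or negative. This technique appears in Tutte's work on planar drawings~\cite{tutte} and in van der Holst's proof of Colin de Verdi\`ere's planarity criterion~\cite{holst}.

\begin{lemma}\label{lem:signs}
Consider $k\ge2$ disjoint corridors of an isolator, ending at $b_1,\dots,b_k\in T$. There are disjoint connected sets of buses $P,N,Z_1,\dots,Z_k$ such that $P$ and $N$ avoid $\A'$ and are adjacent, and each $Z_i$ is a final segment of the $i$th corridor that is adjacent to both $P$ and $N$. For a virtual bridge, $Z_i\setminus\{b_i\}$ is already adjacent to both.
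\end{lemma}
\begin{proof}
Delete an edge from a spanning tree of $\A$ so that both remaining parts $\A^+$ and $\A^-$ contain a terminal. Since $x>0$, there is an $S$-mode $u$ that is positive on $S\cap\A^+$ and negative on $S\cap\A^-$. Let $P$ consist of $\A^+$ and the transit buses with $u>0$. Let $N$ consist of $\A^-$ and the transit buses with $u<0$. The deleted edge joins $P$ to $N$.

A component of the positive transit buses must be adjacent to a positive terminal. Otherwise every line leaving it would carry flow outward, contradicting flow balance. So $P$ is connected, and likewise $N$.

Let $Z_i$ be the longest final segment of the $i$th corridor on which $u=0$, and let $z_i$ be its first bus. Since $u$ has no zero on $S$, the bus $z_i$ has a predecessor with nonzero angle. The flows of $u$ balance at $z_i$, so $z_i$ has neighbors in both $P$ and $N$. For a virtual bridge, $z_i\ne b_i$ by Lemma~\ref{lem:far}.
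\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}(a)]
Each of the $k$ connected sets $Z_i\setminus\{b_i\}$ is adjacent to each of $P$, $N$ and $\A'$. This is a $K_{3,k}$ minor.

Fix $3k$ lines that realize these adjacencies. Given a drawing with $c$ crossings, delete one line at each crossing. Suppose that $c_1$ of the deleted lines lie within the $k+3$ sets and that $c_2$ are among the fixed lines. The sets break into at most $k+3+c_1$ connected pieces. Contracting the pieces and keeping only the surviving fixed lines gives a simple bipartite planar graph. Euler's formula yields
\[
3k-c_2\le2(k+3+c_1)-4,
\]
so $k-2\le2c_1+c_2\le2c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}, necessity]
In a planar grid, let three disjoint corridors of an isolator end at $b_1,b_2,b_3$. We claim that one of these buses separates the other two in $\A'$. If not, each pair is joined by a path in $\A'$ that avoids the third. Apply Lemma~\ref{lem:signs}.

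If two of the paths meet the same component $U$ of $\A'\setminus\{b_1,b_2,b_3\}$, then $U$ is adjacent to all three buses. In that case $\{P,N,U\}$ and $\{Z_1,Z_2,Z_3\}$ give a $K_{3,3}$ minor. Otherwise the paths are internally disjoint. After contracting each to an edge, $P,N,Z_1,Z_2,Z_3$ give a $K_5$ minor. Both cases contradict planarity. This proves the claim, and with it the statement on 2-connected areas.

If $|T|$ equals the width, the claim applies to every triple in $T$. Take a spanning tree of $\A'$ and its smallest subtree containing $T$. A bus that separates two others lies on the tree path between them. So the subtree cannot have three leaves, and it is a path. Number the terminals along it. In each triple only the middle one can be the separating bus, so $T$ is a chain. By symmetry, so is $S$.
\end{proof}

\subsection{Constructions}
The following rescaling, a Doob transform, lets us design $Q$, $X$ and $Y$ without regard to the row sums of a Laplacian.

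\begin{lemma}\label{lem:doob}
Let $Q$ be symmetric positive definite with nonpositive off-diagonal entries, and let $X,Y,D\ge0$. Suppose that the nonzero entries of $X,Y,D$ and the nonzero off-diagonal entries of $Q$ describe the graph of a tie network. Then this graph has susceptances whose transfer matrix is $D+X^\top Q^{-1}Y$ and whose direct lines have the susceptances $D$.
\end{lemma}
\begin{proof}
The inverse of $Q$ is strictly positive on each connected component of the transit buses, and each such component is adjacent to a terminal. Thus $\rho=Q^{-1}(X\one+Y\one)$ is strictly positive. Put $\Lambda=\diag(\rho)$ and replace $(Q,X,Y)$ by $(\Lambda Q\Lambda,\Lambda X,\Lambda Y)$. This preserves the graph and $X^\top Q^{-1}Y$. Since $\Lambda Q\Lambda\one=\Lambda X\one+\Lambda Y\one$, the new matrices are the blocks of a Laplacian.
\end{proof}

Our first application turns existing tie-lines into an isolator without switching off or retuning any of them.

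\begin{prop}\label{prop:ladder}
Any $k$ bus-disjoint tie-lines $a_jb_j$, with arbitrary positive susceptances, can be completed to an isolator by adding $2k$ transit buses and $8k-6$ lines. It can be drawn in a rectangle with $O(k)$ crossings, with $a_1,\dots,a_k$ and $b_1,\dots,b_k$ in order on opposite sides.
\end{prop}
\begin{proof}
Arrange the transit buses in pairs $1,\dots,k$. Let $\Pi$ be the $2\times2$ matrix that swaps coordinates. By a \emph{coupling} we mean the negative of an off-diagonal entry of the symmetric matrix with blocks $Q,-X,-Y,-D$. Let $Q$ be block tridiagonal with
\[
Q_{jj}=3I,\qquad Q_{j,j+1}=-G_j,\qquad G_j=I+\zeta_j\Pi .
\]
Couple $a_j$ to pair $j$ by the vector $\eta_j\ev_1$ and, for $j\ge2$, to pair $j-1$ by $\xi_{j-1}\ev_2$. Couple $b_j$ by the swapped vectors, and let $D=\diag(\beta_j)$. With positive parameters, this graph has $9k-6$ lines.

We compute $W$ by eliminating the pairs in order, and choose the parameters along the way. Eliminating a pair with pivot $\Gamma^{-1}$ adds $p^\top\Gamma q$ to the coupling of two buses that are coupled to the pair by $p$ and $q$. Just before pair $j$ is eliminated, the following will hold for all $i,l\le j$:
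\begin{itemize}
\item $a_i$ is coupled to pair $j$ by a common vector $\alpha$, and $b_i$ by $\Pi\alpha$;
\item $a_i$ and $b_l$ have a common coupling $w_j$;
\item the inverse of the pivot has the form $\Gamma=\mu I+\nu\Pi$.
\end{itemize}
For $j=1$ take $\eta_1=1$ and $\beta_1=\epsilon$, so that $\alpha=\ev_1$ and $w_1=\epsilon$.

For the step, put $g=\Gamma\alpha$. The elimination changes $w_j$ to
\[
w_{j+1}=w_j+\alpha_1g_2+\alpha_2g_1 .
\]
For $j<k$, write $\xi=\xi_j$ and $\zeta=\zeta_j$. The coupling of $a_{j+1}$ becomes $\xi g_1$ to each $b_l$ with $l\le j$, and $\beta_{j+1}+\xi^2\nu$ to $b_{j+1}$. Its coupling to pair $j+1$ becomes $\eta_{j+1}\ev_1+\xi G_j\Gamma\ev_2$, while that of each earlier $a_i$ becomes $G_jg$. The statements for $b_{j+1}$ are symmetric, and the next pivot is $3I-G_j\Gamma G_j$. The three properties therefore persist if
\begin{align*}
\xi&=w_{j+1}/g_1,&\beta_{j+1}&=\xi(g_1-\xi\nu),\\
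\zeta&=\frac{\xi\mu-g_2}{g_1-\xi\nu},&\eta_{j+1}&=g_1+\zeta g_2-\xi(\nu+\zeta\mu).
\end{align*}

It remains to check signs. At $\epsilon=0$, induction shows that $w_j,\xi,\zeta,\nu,\alpha_2,g_2$ all vanish, that $\eta_{j+1}=g_1>0$, and that every pivot is $I$ times a number in $[2,3]$. There are finitely many steps. By continuity, for small $\epsilon>0$ the recursion is well defined, all pivots are positive definite, and all the numbers $g_1$, $g_1-\xi\nu$ and $\eta_{j+1}$ are positive. In particular, $Q$ is positive definite.

Fix such an $\epsilon$, and suppose inductively that $\alpha\ge0$, $\nu\ge0$ and $w_j>0$. Then $w_{j+1}$, $\xi$ and $\beta_{j+1}$ are positive. So is $\zeta$, because
\[
g_1(\xi\mu-g_2)=\mu w_j+\alpha_1\alpha_2(\mu^2-\nu^2)>0 .
\]
Hence $G_jg\ge0$. The next pivot has nonpositive off-diagonal entries, so its inverse is nonnegative, which completes the induction.

After the last elimination, all entries of $W$ equal $w_{k+1}$. Multiplying all couplings of $a_j$ by a positive number rescales row $j$ of $W$. We use this to give $\beta_j$ its prescribed value, and then apply Lemma~\ref{lem:doob}.

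For the drawing, place $a_j$, pair $j$ and $b_j$ in the $j$th of $k$ parallel strips, in general position, and use straight lines. Each line stays within two consecutive strips, and each strip meets a bounded number of lines. So there are $O(k)$ crossings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}(b)]
Place two rectangles from Proposition~\ref{prop:ladder} in series, which gives a virtual bridge by Lemma~\ref{lem:series}. Number the terminals of each area in order along its outer face. The areas can then be attached to the two ends without further crossings.

For $k=2$, use two copies of $K_{2,2}$ with unit susceptances. Their series connection is $K_{2,4}$, which stays planar when the auxiliary edges $a_1a_2$ and $b_1b_2$ are added. Each exposed area also stays planar when its auxiliary edge is added. Gluing planar graphs along an edge preserves planarity, and we delete the auxiliary edges afterwards.
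\end{proof}

Finally we construct planar isolators. A planar tie network inside a rectangle, with $S$ and $T$ on opposite sides, has $\rank W$ equal to its width~\cite{cim}. So one rectangle cannot work. A chain, however, can be reached from two sides. We use one rectangle on each side and make the two transfer matrices add up to a matrix of rank one.

A matrix is \emph{totally positive} if all its minors are positive. We use the Loewner--Whitney parametrization, in the form given by~\cite[Thms.~5 and~13, Lemma~6]{fz} after grouping factors. With $n=2k-1$, there are $k\times k$ bidiagonal matrices $F_1(t),\dots,F_n(t)$, each entry of which is $0$, $1$ or a coordinate of $t\in\R_{>0}^{k^2}$. Their diagonals are positive, and $t\mapsto F_1(t)\cdots F_n(t)$ is a diffeomorphism onto the open set of totally positive matrices. This product describes a directed network. We pass to an electrical one by perturbation; a related link between the two settings appears in~\cite{lp}.

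\begin{lemma}\label{lem:tp}
Every totally positive $k\times k$ matrix $M$ is the transfer matrix of a tie network of width $k$ with at most $4k^2$ lines. The network can be drawn without crossings in a rectangle, with the terminals in order on opposite sides.
\end{lemma}
\begin{proof}
Take layers $0,\dots,n$ of $k$ transit buses each. Let $K(t)$ be the symmetric matrix whose block $(i-1,i)$ is $F_i(t)$ and whose other blocks on or above the diagonal are zero. Put $Q=I-\epsilon K(t)$. Let $X$ be the identity on layer $0$ and let $Y$ be $\epsilon^{-n}$ times the identity on layer $n$, with zeros elsewhere. Put $D=0$. Then
\[
X^\top Q^{-1}Y=\textstyle\sum_{s\ge n}\epsilon^{s-n}\,[K(t)^s]_{0,n}.
\]
The right side is analytic in $(t,\epsilon)$ near $\epsilon=0$, where it equals $F_1(t)\cdots F_n(t)$. By the implicit function theorem, it equals $M$ for all small $\epsilon>0$ and some positive $t(\epsilon)$ that converges as $\epsilon\to0$. For small $\epsilon$ the matrix $Q$ is positive definite, so Lemma~\ref{lem:doob} applies.

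The diagonals of the $F_i$ give $k$ disjoint corridors. A bidiagonal matrix gives no crossings between its two layers. The number of lines is at most $(2k-1)^2+2k\le4k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}, sufficiency]
By Cauchy's determinant formula, the matrix with entries $1/(i+j)$ is totally positive. So are its row and column scalings
\[
M^+_{ij}=\frac{i}{i+j},\qquad M^-_{ij}=\frac{j}{i+j},
\]
and $M^++M^-=\one\one^\top$. Number both terminal sets as chains. Place $a_1,\dots,a_k,b_k,\dots,b_1$ in this order on the equator of a sphere. By Lemma~\ref{lem:tp}, realize $M^+$ in the northern hemisphere and $M^-$ in the southern one. The two networks share only terminals, so their transfer matrices add. Their union is an isolator of width $k$ with at most $8k^2$ lines. It stays planar when we add auxiliary edges $a_ja_{j+1}$ and $b_jb_{j+1}$ along the equator.

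As $S$ is a chain, each component of $\A\setminus S$ is adjacent to one terminal or to two consecutive ones. A line between terminals also joins consecutive ones. So $\A$ is a union of pieces $\A_1,\dots,\A_{k-1}$ that share only terminals, with $\A_j\cap S=\{a_j,a_{j+1}\}$. Since $\A$ is exposed, $\A_j$ together with the edge $a_ja_{j+1}$ is planar. Glue each piece along its auxiliary edge, do the same for $\A'$, and delete the auxiliary edges. The result is the grid, and it is planar.
\end{proof}

\section{Case Studies}\label{sec:cases}
The following examples use unit susceptances and can be checked by hand.

\subsection{Congestion in a Tie Network}
Let the areas be the triangles $a_0a_1a_2$ and $b_0b_1b_2$, with costs $d_j^2$ and no control limits. Join $\{a_1,a_2\}$ to $\{b_1,b_2\}$ by the isolator $K_{2,2}$ of~\cite{klw,interface}. Let the line $(a_1,a_2)$ fail while carrying unit flow. For redispatch that is balanced in each area, the deviation on the tie-line $(a_1,b_1)$ is
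\[
\tfrac13+\tfrac16(d_{a_1}-d_{a_2})-\tfrac1{10}(d_{b_1}-d_{b_2}).
\]
If the only line limit bounds this by $1/6$, then UC selects $d_{a_2}=-d_{a_1}=25/68$ and $d_{b_1}=-d_{b_2}=15/68$. The non-associated area performs three eighths of the redispatch.

Now use the virtual bridge with two transit buses $m_1,m_2$, each joined to all four terminals. The deviation on $(a_1,m_1)$ is $\frac13+\frac16(d_{a_1}-d_{a_2})$. With the same limit on this line, $d_{a_2}=-d_{a_1}=1/2$ and the second area is undisturbed.

\subsection{A Planar Isolator of Width Three}
Let the areas be the paths $a_1a_2a_3$ and $b_1b_2b_3$, and take transit buses $m_1,\dots,m_4$. Join $a_2$ and $b_2$ to all four. Join $a_1$ to $m_4,m_1$; $b_1$ to $m_1,m_2$; $a_3$ to $m_2,m_3$; and $b_3$ to $m_3,m_4$. The grid is planar, because the last four terminals can be placed in the four faces of $K_{2,4}$. Here $Q=4I$, and counting common neighbors gives
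\[
W=\tfrac14(1,2,1)^\top(1,2,1).
\]
The corridors $a_im_ib_i$ for $i=1,2,3$ are disjoint. By Theorem~\ref{thm:planar}, no planar isolator of width three is possible on these terminals once either path is closed into a triangle.

\section{Conclusion}\label{sec:conclusion}
At the DC equilibrium, localization under UC does not require a single point of failure between areas. Virtual bridges of any width provide it, and we have determined the order of their minimum size at every spread and, for exposed areas, the order of their minimum number of crossings. In a planar grid their width is at most two. This bound is caused by congestion management when both terminal sets are chains, since planar isolators of any width then exist between exposed areas.

Our results do not cover transients or AC power flow, and they assume exact susceptances. We do not know whether $O(k)$ crossings can be achieved with polynomial spread, or whether planar isolators need a quadratic number of lines.

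\end{document}
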